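\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\allowdisplaybreaks

\begin{document}

\title{Age of Gossip on Conjoined Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a gossip network built by conjoining $d$ small networks, in the way that a grid is built from two rings. The factors come from a fixed finite list of finite, strongly connected networks with arbitrary link rates, and a source sends updates to uniformly chosen nodes. We find the version age of every node up to a factor $1+o(1)$ as $d\to\infty$. The leading constant has a single-letter formula, which we give both as an infimum over matrices and as a limit of entropy maximizations. The same formula gives the limiting passage time of exponential first-passage percolation on the Cartesian powers of any finite strongly connected network. To our knowledge, this limit was previously known only when it equals a path-counting lower bound. We evaluate the formula for stars, where path counting fails. As first $d$ and then the size of the stars tend to infinity, the average age with push stars, and also with pull stars, tends to $\frac12+\frac{\pi}{4}\approx1.285$ times that of the fully-connected network. With half of each kind, the ratio tends to $\frac{\pi-1}{2}\approx1.071$. Thus, two kinds of networks conjoined together can be strictly fresher than either kind conjoined with itself.
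\end{abstract}

\section{Introduction}

Sensor fields, vehicle fleets and distributed databases act on local copies of a state that keeps changing. How well they work depends on how old these copies are, which is what the age of information measures \cite{kaul}. When the copies spread by gossip, it is convenient to count how many versions each node has missed. This count is the version age \cite{yates}. A central problem of the area is to describe how it depends on the connectivity of the network \cite{survey}.

For $n$ nodes, the version age is of order $\log n$ in a fully-connected network \cite{yates} and $O(n^{1/2})$ in a ring \cite{clustered}. Reference \cite{grid} proves the bound $O(n^{1/3})$ for a square grid. It attributes the gain to the grid being two rings conjoined, in the spirit of \cite{yagan}, and conjectures the bound $O(n^{1/(d+1)})$ for $d$ conjoined rings. It also points out that a fixed $d$ does not cover the range of connectivity up to the fully-connected network, for which the degree has to grow. Reference \cite{tradeoff} bounds the age of the hypercube, which consists of $d=\log_2n$ conjoined two-node networks, by $O(\log n\log\log n)$. Reference \cite{mm} identifies the age with a first-passage time, proves the conjecture for fixed $d$, and improves the hypercube bound to $O(\log n)$. Its general upper and lower bounds differ by at least a factor of the degree, so they do not determine the age when $d$ grows.

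The closest earlier results are in first-passage percolation. Reference \cite{fp} finds the limiting passage time across the oriented hypercube. Reference \cite{martinsson} treats the Cartesian powers of a general base graph of bounded degree. It takes as a lower bound the time at which the expected number of paths reaches one, and gives a necessary and sufficient condition for this bound to be sharp. The condition holds for Cayley graphs of abelian groups, and fails for some other graphs. When it fails, we know of no earlier formula for the limit, and no proof that the limit exists.

In this paper, we find the limit for all finite strongly connected factors, which may differ from one another, and for all pairs of end nodes. This gives the version age. For a single factor with $m$ nodes and rate matrix $W$, the result reads as follows. Start from the matrices $e^{sW}$. Combine them by matrix multiplication and by entrywise powers with exponents in $(0,1]$, so that the times $s$ add up to $t$. Let $\tau$ be the time beyond which every matrix obtained in this way has entries whose product is at least one. Then, as $d\to\infty$, the average version age is asymptotic to $\tau/\log m$ times that of the fully-connected network of the same size. We evaluate $\tau$ for large stars, and show that conjoining two different kinds of stars is strictly better than using either kind alone.

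The use of the second moment of a path count comes from \cite{fp,martinsson}. Our formula has one entropy constraint for each set of times, and only a nested family of these sets matters. The same structure appears in the nonhierarchical random energy model of \cite{bk}. Here, two paths can separate and meet again on the order of $d$ times, and the main step is to control all such overlaps.

\section{System Model and the Version Age Metric}

Fix a finite list of \emph{factors}. Each factor is a finite, strongly connected, directed network with at least two nodes. Let $V$ be the disjoint union of their node sets, and let $m$ be the largest size of a factor. The link from $a$ to $b$ has rate $w(a,b)\ge0$, where $w(a,a)=0$, and $w(a,b)=0$ between different factors. We write $W$ for this block diagonal matrix, $\omega$ for its largest row or column sum, and
\begin{align}
M_t=e^{tW}.
\end{align}
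Logarithms and entropies are natural.

Choose $G_1,\dots,G_d$ from the list, with repetition allowed. The \emph{conjoined network} has the node set $G_1\times\dots\times G_d$, of size $n$. If nodes $x$ and $y$ differ only in coordinate $i$, then $x$ sends its version to $y$ at the points of a Poisson process of rate $\frac{\lambda}{d}w(x_i,y_i)$. There are no other links. If the rows of $W$ sum to one, every node gossips at total rate $\lambda$. Two rings with $w=\frac12$ on each link give the grid of \cite{grid}.

The source produces new versions at Poisson rate $\lambda_e$, and sends its current version to each node at Poisson rate $\lambda/n$. All these processes are independent. A receiver keeps the newer of the two versions. The version age $X_y(t)$ is the number of versions by which node $y$ trails the source, and $v_y=\lim_{t\to\infty}\E[X_y(t)]$.

From now on we measure time in units of $d/\lambda$. Links then transmit at the rates $w$, and the source transmits at total rate $d$. A \emph{path} is a finite sequence of jumps along consecutive links, at increasing times. It is \emph{open} if each jump is a transmission on its link. Let $T(x,y)$ be the first time at which an open path that starts from $x$ at time $0$ reaches $y$, and let
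\begin{align}
p_t(x,y)=\PP(T(x,y)\le t).
\end{align}
By memorylessness, $T(x,y)$ has the law of the first-passage time with independent exponential link weights of rates $w$ \cite[Lemma~3]{mm}.

In the stationary system, let $\Delta_y$ be the time since the latest source transmission from which an open path has led to $y$. Node $y$ lacks exactly the versions produced since then, and their production is independent of $\Delta_y$. Hence, as in \cite{mm},
\begin{align}
v_y=\frac{\lambda_e}{\lambda}\,d\,\E[\Delta_y]. \label{eq:age}
\end{align}

A pair or sequence in $V$ is \emph{admissible} if it lies in a single factor. Let $\cQ$ be the set of probability distributions on admissible pairs. The \emph{joint type} $Q_{xy}\in\cQ$ of two nodes is the empirical distribution of $(x_i,y_i)$, $1\le i\le d$. Joint types of more than two nodes are defined in the same way. We write $\bar Q_y$ for the average of $Q_{xy}$ over all nodes $x$.

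\section{Version Age in a Conjoined Network}

The subset recursion of \cite{yates} has too many equations to be solved in these networks, so we work with paths. Let $\mu$ be the measure on paths that gives the weight $w(a,b)\,ds$ to each jump of a coordinate from $a$ to $b$ at time $s$. The $\mu$-mass of a set of paths is the expected number of open paths in it. This measure is a product over the coordinates, and the paths from $x$ to $y$ in a time interval of length $t$ have mass
\begin{align}
\prod_{i=1}^dM_t(x_i,y_i). \label{eq:count}
\end{align}
The path-counting bound $t^*$ is the time at which \eqref{eq:count} equals one. It can be too small, because a part of the journey that is made by very many paths cannot compensate for a separate part that is unlikely to be made at all. We now define two quantities that account for this.

\emph{Matrix form.} Let $K^{\circ\theta}$ denote the entrywise power of a matrix. Let $\cK_t$, $t\ge0$, be the smallest families of matrices such that
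\begin{enumerate}
\item $M_t\in\cK_t$;
\item if $K\in\cK_s$ and $K'\in\cK_t$, then $KK'\in\cK_{s+t}$;
\item if $K\in\cK_t$ and $0<\theta\le1$, then $K^{\circ\theta}\in\cK_t$.
\end{enumerate}
For $t>0$, these matrices are positive on admissible pairs and zero elsewhere. For $Q\in\cQ$, define
\begin{align}
\varphi(t,Q)=\inf_{K\in\cK_t}\sum_{a,b}Q(a,b)\log K(a,b),\qquad
\tau(Q)=\inf\{t>0:\varphi(t,Q)=0\}. \label{eq:phi}
\end{align}
Letting $\theta\to0$ shows that $\varphi\le0$. As an infimum of linear functions, $\varphi(t,\cdot)$ is concave and upper semicontinuous.

\emph{Entropy form.} Cut $[0,t]$ into $k$ \emph{slabs} of length $\delta=t/k$, numbered by $[k]=\{1,\dots,k\}$. Let $P$ be the law of an admissible random sequence $(Y_0,\dots,Y_k)$. For $A\subseteq[k]$, let $\partial A=\bigcup_{j\in A}\{j-1,j\}$, and define
\begin{align}
S_P(A)&=H(Y_{\partial A}\mid Y_0,Y_k)+\sum_{j\in A}g_j,\qquad g_j=\E[\log M_\delta(Y_{j-1},Y_j)],\\
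\Phi_k(t,Q)&=\max_{P:\,(Y_0,Y_k)\sim Q}\ \min_{A\subseteq[k]}S_P(A). \label{eq:Phi}
\end{align}
Informally, $e^{dS_P(A)}$ is the expected number of ways to realize the part of a path of type $P$ that lies in the slabs $A$. The function $\Phi_k(t,\cdot)$ is lower semicontinuous, since we can change $Q$ while keeping the conditional law given $(Y_0,Y_k)$.

In Section~\ref{sec:upper}, we bound $p_t(x,y)$ from above by the matrix form (Lemma~\ref{lem:upper}), and the matrix form by the entropy form (Lemma~\ref{lem:dual}). In Section~\ref{sec:lower}, we bound $p_t(x,y)$ from below by the entropy form (Lemma~\ref{lem:lower}), so that all three agree. Section~\ref{sec:age} turns this exponent into the passage time and then into our main result, Theorem~\ref{thm:age}. Section~\ref{sec:stars} evaluates the formula for stars.

\subsection{An Upper Bound for $p_t(x,y)$}\label{sec:upper}

\begin{lemma}\label{lem:upper}
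For all $d$, all $t>0$ and all nodes $x,y$, we have $p_t(x,y)\le e^{d\varphi(t,Q_{xy})}$.
\end{lemma}

\begin{Proof}
We show by induction on the three rules that $p_t(x,y)\le\prod_iK(x_i,y_i)$ for every $K\in\cK_t$. For $M_t$, this follows from \eqref{eq:count}. For a product, a path is at some node $z$ at time $s$, and disjoint time intervals are independent. Thus $p_{s+t}(x,y)\le\sum_zp_s(x,z)p_t(z,y)$, and after we insert the two bounds, the sum over $z$ factors over the coordinates. For a power, we use $p\le p^\theta$ for $0\le p\le1$.
\end{Proof}

With $d=1$, the same induction gives $K(a,b)\ge p_t(a,b)>0$ for admissible pairs. Hence, there is a finite $c_0=c_0(t,W)$ with
\begin{align}
\varphi(t,Q)\ge-c_0\qquad\text{for all }Q\in\cQ. \label{eq:c0}
\end{align}

\begin{lemma}\label{lem:dual}
For all $k\ge1$, $t>0$ and $Q\in\cQ$, we have $\varphi(t,Q)\le\Phi_k(t,Q)$.
\end{lemma}

\begin{Proof}
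For each $A$, the function $S_P(A)$ is concave and continuous in $P$. By the minimax theorem, there is a random set $\mathbf A\subseteq[k]$ such that $\Phi_k(t,Q)=\max_P\E[S_P(\mathbf A)]$. Put $c_j=\PP(j\in\mathbf A)$ and $A_r=\{j:c_j\ge r\}$.

Entropy is monotone and submodular, $\partial(A\cup B)=\partial A\cup\partial B$, and $\partial(A\cap B)\subseteq\partial A\cap\partial B$. Therefore, $S_P$ is submodular. Among random sets with given marginals, a submodular function has its smallest mean on the level sets of the marginals \cite{lovasz}. Hence,
\begin{align}
\Phi_k(t,Q)\ge\max_P\int_0^1S_P(A_r)\,dr. \label{eq:lovasz}
\end{align}
We show that the right side is at least $\varphi(t,Q)$. It is continuous in the $c_j$, so we may assume that they are all positive.

We claim the following for every nonempty interval of slabs, of total length $s$ and with largest weight $c$. There is a matrix $K\in\cK_s$, and for each admissible pair $(a,b)$ a law for the sequence on this interval with end values $a$ and $b$, such that
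\begin{align}
\int_0^1S^{a,b}(A_r)\,dr=c\log K(a,b). \label{eq:claim}
\end{align}
Here, $S^{a,b}$ is the functional $S$ of that law, and $A_r$ is restricted to the interval.

We use induction on the number of slabs. Choose a slab $j$ with $c_j=c$. Let $K_1,K_2$ be the matrices of the intervals to its left and right, and let $c',c''$ be their largest weights. Put
\begin{align}
\tilde K_1=K_1^{\circ(c'/c)},\qquad\tilde K_2=K_2^{\circ(c''/c)},\qquad K=\tilde K_1M_\delta\tilde K_2,
\end{align}
where $\tilde K_1$ or $\tilde K_2$ is the identity if its interval is empty. Draw $(Y_{j-1},Y_j)=(a',b')$ with probability
\begin{align}
\tilde K_1(a,a')M_\delta(a',b')\tilde K_2(b',b)/K(a,b).
\end{align}
Then fill in the two sides independently, with the laws given by the induction hypothesis.

For $r>c$, the set $A_r$ is empty and contributes zero. For $r\le c$, it contains $j$. By the chain rule, $S^{a,b}(A_r)$ is then $H(Y_{j-1},Y_j)+g_j$ plus the expected functionals of the two sides. Integrating over $r$ gives
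\begin{align}
c\Big(H(Y_{j-1},Y_j)+\E\log\big[\tilde K_1(a,Y_{j-1})M_\delta(Y_{j-1},Y_j)\tilde K_2(Y_j,b)\big]\Big)=c\log K(a,b),
\end{align}
which is \eqref{eq:claim}. Finally, apply the claim to all of $[k]$ and average over $(a,b)\sim Q$. Since $K^{\circ c}\in\cK_t$, the right side of \eqref{eq:lovasz} is at least $\varphi(t,Q)$.
\end{Proof}

\subsection{A Matching Lower Bound for $p_t(x,y)$}\label{sec:lower}

We use the second moment method on the paths of a single type. Two such paths have only a bounded number of long separations, and the constraints in \eqref{eq:Phi} control these. They may have many short separations. We show that the short ones contribute little, whatever the type is.

\begin{lemma}\label{lem:lower}
Fix $t>0$. There are constants $C$ and $k_0$, depending only on $t$ and $W$, such that for each fixed $k\ge k_0$,
\begin{align}
\frac1d\log p_t(x,y)\ge\Phi_k(t,Q_{xy})-\frac{C}{\log k}-o(1)
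\end{align}
as $d\to\infty$, uniformly over the choice of factors and of $x,y$.
\end{lemma}

\begin{Proof}
Put $\eta=\sqrt\delta$ and $\beta=\frac14\log\frac1\eta$. Choose $k_0$ so that $2\delta\le\eta<1$ and $4e\omega\sqrt\eta\le1$ for $k\ge k_0$.

\emph{Step 1: Paths of one type.} Take a maximizer in \eqref{eq:Phi} for $Q_{xy}$. Round its entries up or down to multiples of $1/d$, keeping the law of $(Y_0,Y_k)$. Call the result $P$, and write $S=S_P$. By uniform continuity,
\begin{align}
S_{\min}:=\min_AS(A)\ge\Phi_k(t,Q_{xy})-o(1). \label{eq:round}
\end{align}
The \emph{skeleton} of a path is the list of its positions at the times $0,\delta,\dots,k\delta$. Let $\Gamma$ be the set of paths from $x$ to $y$ whose skeleton has joint type $P$. For such a skeleton, the ways of crossing slab $j$ have mass $e^{dg_j}$, by \eqref{eq:count}.

We use the standard count of conditional types \cite{ck}. Suppose that the skeleton is given on a set of indices $J$. If it has the joint type of $Y_J$ there, then the number of its completions to type $P$ is at most $e^{dH(Y_0,\dots,Y_k\mid Y_J)}$, and is within a factor polynomial in $d$ of this bound. Otherwise, there is no completion. Taking $J=\{0,k\}$, and using Lemma~\ref{lem:dual} and \eqref{eq:c0}, we obtain for large $d$,
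\begin{align}
\mu(\Gamma)=e^{dS([k])-o(d)}\ge e^{-(c_0+1)d}. \label{eq:first}
\end{align}

\emph{Step 2: Good paths.} Call a jump \emph{isolated} if no other jump of the same coordinate occurs within time $\eta$ of it. Let $N$ be the number of jumps of a path, and let $N'$ be the number of those that are not isolated.

Consider one coordinate, with successive waiting times $u_1,\dots,u_j$. Its number of non-isolated jumps is at most twice the number of $u_l\le\eta$, and $e^{2\beta}=\eta^{-1/2}$. We bound the indicator of $\sum_lu_l\le t$ by $e^{4e\omega(t-\sum_lu_l)}$. The integral of $e^{N+\beta N'}$ over the paths of this coordinate from a given start is then at most
\begin{align}
e^{4e\omega t}\sum_{j\ge0}\Big[e\omega\Big(\frac1{4e\omega}+\sqrt\eta\Big)\Big]^j\le2e^{4e\omega t}.
\end{align}
Put $C_1=c_0+3+4e\omega t$, and let $\Gamma'$ consist of the paths in $\Gamma$ with
\begin{align}
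N+\beta N'\le C_1d. \label{eq:good}
\end{align}
Since $\mu$ is a product measure, Markov's inequality gives $\mu(\Gamma\setminus\Gamma')\le e^{-(c_0+2)d}$. By \eqref{eq:first}, $\mu(\Gamma')\ge\mu(\Gamma)/2$ for large $d$.

\emph{Step 3: Overlaps.} Let $Z$ be the number of open paths in $\Gamma'$. The Mecke formula for Poisson processes \cite[Ch.~4]{lp} gives
\begin{align}
\E[Z^2]\le\int_{\Gamma'}\sum_{B\subseteq\gamma}\mu_B(\Gamma)\,\mu(d\gamma). \label{eq:mecke}
\end{align}
Here, $B$ runs over the subsets of the jumps of $\gamma$, and $\mu_B$ is the following measure on paths that share the jumps $B$ with $\gamma$. The times of the jumps in $B$ cut $[0,t]$ into open intervals, which we call \emph{gaps}. On each gap, take $\mu$ restricted to paths that start and end at the same nodes as $\gamma$ does on that gap. Then $\mu_B$ is the product of these measures, and the jumps in $B$ carry weight one. We may assume that $\gamma$ does not jump at a multiple of $\delta$.

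Fix $\gamma\in\Gamma'$ and $B$. Call a gap \emph{long} if its length exceeds $\eta$, and \emph{short} otherwise. There are at most $t/\eta$ long gaps. Each consists of a head of length less than $\delta$, a run of whole slabs, and a tail of length less than $\delta$. Let $A$ be the set of slabs that belong to none of these runs. We bound $\mu_B(\Gamma)$ by integrating over three kinds of pieces in turn.

First, fix the new path on all short gaps, heads and tails. This fixes its skeleton on $\partial A\cup\{0,k\}$. By the count in Step~1, the ways of completing it to a path in $\Gamma$ have mass at most
\begin{align}
\exp\Big(dH(Y_0,\dots,Y_k\mid Y_{\partial A},Y_0,Y_k)+d\sum_{j\notin A}g_j\Big)
=e^{d(S([k])-S(A))}\le e^{d(S([k])-S_{\min})}. \label{eq:long}
\end{align}
For the other pieces, we drop the constraint on the type.

Second, a head has a fixed start and a tail has a fixed end. For $s\le\delta$, the row and column sums of $M_s$ are at most $e^{\omega\delta}$. Thus, all heads and tails together have mass at most
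\begin{align}
e^{2\omega\delta dt/\eta}=e^{2\omega t\eta d}. \label{eq:heads}
\end{align}

Third, consider a short gap of length $s$. Since $w(a,a)=0$, we have $M_s(a,a)\le1+\omega^2s^2\le e^{\omega^2\eta s}$. For $a\ne b$, we have $M_s(a,b)\le2\omega\eta\le1$. An isolated jump of $\gamma$ inside this gap is the only jump of its coordinate there, so that coordinate has different values at the two ends of the gap. By \eqref{eq:count}, all short gaps together have mass at most
\begin{align}
e^{\omega^2t\eta d}\,(2\omega\eta)^{\iota(B)}, \label{eq:short}
\end{align}
where $\iota(B)$ is the number of isolated jumps of $\gamma$ inside short gaps.

\emph{Step 4: The sum over $B$.} There are at most $(N+3)^{2t/\eta}=e^{o(d)}$ choices for the family of long gaps. Given this family, $B$ is determined by which jumps outside the long gaps it omits, and each omitted jump lies inside a short gap. Hence, by \eqref{eq:good},
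\begin{align}
\sum_{B\subseteq\gamma}(2\omega\eta)^{\iota(B)}\le e^{o(d)}(1+2\omega\eta)^N2^{N'}\le e^{(2\omega C_1\eta+C_1/\beta+o(1))d}. \label{eq:sumB}
\end{align}
Both $\eta$ and $1/\beta$ are $O(1/\log k)$. Combining \eqref{eq:mecke}--\eqref{eq:sumB}, we get
\begin{align}
\E[Z^2]\le\mu(\Gamma')\,e^{d(S([k])-S_{\min}+C/\log k+o(1))}.
\end{align}
Since $\E[Z]=\mu(\Gamma')=e^{dS([k])-o(d)}$, it follows that
\begin{align}
p_t(x,y)\ge\PP(Z>0)\ge\frac{\E[Z]^2}{\E[Z^2]}\ge e^{d(S_{\min}-C/\log k-o(1))}.
\end{align}
Together with \eqref{eq:round}, this proves the lemma.
\end{Proof}

\begin{theorem}\label{thm:exp}
Fix the list of factors and $t>0$. Then $\Phi_k(t,\cdot)\to\varphi(t,\cdot)$ uniformly on $\cQ$ as $k\to\infty$, and $\varphi(t,\cdot)$ is continuous. Moreover, as $d\to\infty$, uniformly over the choice of factors and of $x,y$,
\begin{align}
\frac1d\log p_t(x,y)=\varphi(t,Q_{xy})+o(1). \label{eq:exp}
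\end{align}
\end{theorem}

\begin{Proof}
For $k\ge k_0$ and $Q=Q_{xy}$, the three lemmas give
\begin{align}
\Phi_k(t,Q)-\frac C{\log k}-o(1)\le\frac1d\log p_t(x,y)\le\varphi(t,Q)\le\Phi_k(t,Q).
\end{align}
Since $k$ is arbitrary, \eqref{eq:exp} follows. Every rational $Q$ is a joint type for arbitrarily large $d$, so $\Phi_k-C/\log k\le\varphi$ at rational $Q$. The left side is lower semicontinuous and the right side is upper semicontinuous, so this holds on all of $\cQ$. With Lemma~\ref{lem:dual}, it gives the uniform convergence. Thus $\varphi(t,\cdot)$ is also lower semicontinuous, and hence continuous.
\end{Proof}

We record three consequences. First, $\varphi$ is nondecreasing in $t$, because $p_t$ is. Second, reversing the sequence in \eqref{eq:Phi} shows that $\tau$ does not change if we transpose both $W$ and $Q$. We call this \emph{reversal}. Third, since $\varphi(t,\cdot)$ is concave and nonpositive,
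\begin{align}
\tau\big(\alpha Q+(1-\alpha)Q'\big)\le\max\{\tau(Q),\tau(Q')\},\qquad0\le\alpha\le1. \label{eq:max}
\end{align}

\subsection{The Passage Time and the Version Age}\label{sec:age}

For $t>\tau(Q_{xy})$, Theorem~\ref{thm:exp} gives only $p_t(x,y)\ge e^{-o(d)}$. To reach a probability close to one, we try exponentially many parallel copies of the network. The next lemma shows that we can move to the successful copy, and back, in a short time.

\begin{lemma}\label{lem:hop}
For all $s,\epsilon\in(0,1)$, there is an $\alpha\in(0,\frac12)$ with the following property. If $d\ge1/\alpha$, and $x$ and $y$ differ in at most $\alpha d$ coordinates, then $p_s(x,y)\ge1-\epsilon$.
\end{lemma}

\begin{Proof}
Let $h=\lfloor\alpha d\rfloor$. Cut $[0,s]$ into $m+1$ rounds, and each round into $2h$ equal slots. We build a random plan for going from $x$ to $y$.

Each coordinate with $x_i\ne y_i$ follows a fixed shortest route from $x_i$ to $y_i$, one link per round, starting in round $2$. Among the other coordinates, of which there are at least $d/2$, we choose $h$ \emph{helpers} uniformly at random. Each helper follows a fixed shortest cycle through $x_i$. It takes the first link in round $1$, the last link in round $m+1$, and any other links in rounds $2,3,\dots$. In each round, the coordinates that move are assigned to distinct slots uniformly at random.

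A plan is thus a set $\gamma$ of \emph{moves}, where a move is a link of the conjoined network together with a slot. A move is open if its link transmits in its slot. Distinct moves are independent. By thinning, we may assume that all moves are open with the same probability $q\ge cs/h$, where $c>0$ depends only on $W$. Let $Z$ be the average of $q^{-|\gamma|}\mathbf 1\{\gamma\text{ is open}\}$ over the random plan. Then $\E[Z]=1$, and with an independent plan $\gamma'$,
\begin{align}
\E[Z^2]=\E\big[q^{-|\gamma\cap\gamma'|}\big]\le\max_\gamma\sum_{B\subseteq\gamma}q^{-|B|}\,\PP(B\subseteq\gamma').
\end{align}

Give \emph{depth} $j$ to the $j$th move of $\gamma$ in round $1$, and to its $j$th move from the end in round $m+1$. Give depth $h$ to all its other moves. A move of depth $j$ has an end node at which $j$ helpers are away from their initial values. It can belong to $\gamma'$ only if these $j$ coordinates are helpers of $\gamma'$, which has probability at most $(2\alpha)^j$. Given the helpers of $\gamma'$, any $l$ prescribed slot assignments in one round have probability at most $(2h-l)!/(2h)!\le(e/2h)^l$. Therefore, if the largest depth in $B$ is $j$,
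\begin{align}
\PP(B\subseteq\gamma')\le(2\alpha)^j(e/2h)^{|B|}.
\end{align}
At most $2(m+1)j$ moves of $\gamma$ have depth at most $j$. Hence,
\begin{align}
\E[Z^2]\le1+\sum_{j\ge1}(2\alpha)^j\Big(1+\frac e{2cs}\Big)^{2(m+1)j},
\end{align}
which tends to one as $\alpha\to0$. The lemma follows from $p_s(x,y)\ge\PP(Z>0)\ge1/\E[Z^2]$.
\end{Proof}

\begin{theorem}\label{thm:fpp}
Fix the list of factors. The function $\tau$ is finite and continuous on $\cQ$. If $d\to\infty$ and $Q_{xy}\to Q$, then $T(x,y)\to\tau(Q)$ in probability and in mean.
\end{theorem}

\begin{Proof}
Apply Lemma~\ref{lem:hop} with $s=\epsilon=\frac12$. Any two nodes are joined by at most $\lceil2/\alpha\rceil$ hops of the kind in that lemma. Thus there are constants $t_0,c_1>0$ such that, for all large $d$ and all $x,y$,
\begin{align}
p_{t_0}(x,y)\ge c_1. \label{eq:t0}
\end{align}
By Theorem~\ref{thm:exp}, $\varphi(t_0,\cdot)=0$, so $\tau\le t_0$.

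If $t<\tau(Q)$, then $\varphi(t,Q)<0$, and $p_t(x,y)\to0$ by Lemma~\ref{lem:upper} and the continuity of $\varphi(t,\cdot)$.

Now let $t>\tau(Q)$. Fix any $s,\epsilon\in(0,1)$, and take $\alpha$ from Lemma~\ref{lem:hop}. Set aside $h=\lfloor\alpha d\rfloor$ coordinates, taken from each pair of values $(x_i,y_i)$ in proportion to its frequency, up to rounding. The remaining parts $x',y'$ of the two nodes still satisfy $Q_{x'y'}\to Q$. Each assignment $z$ of the $h$ coordinates defines a copy of the network on the remaining coordinates. There are at least $2^h$ copies, and they have no links in common.

By Theorem~\ref{thm:exp}, each copy has an open path from $(z,x')$ to $(z,y')$ during $[s,s+t]$ with probability $e^{-o(d)}$. So, with probability tending to one, some copy has such a path. Let $z$ be the first such copy in a fixed order. It is independent of the transmissions outside $[s,s+t]$. Applying Lemma~\ref{lem:hop} from $x$ to $(z,x')$, and from $(z,y')$ to $y$, gives $\liminf p_{t+2s}(x,y)\ge1-2\epsilon$. This proves convergence in probability. Repeated trials in \eqref{eq:t0} give $\PP(T(x,y)>jt_0)\le(1-c_1)^j$, and convergence in mean follows.

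Finally, let $Q_j\to Q$. By what we just proved, we can choose $d_j\ge j$ and a pair of nodes in a network with $d_j$ factors, whose joint type is within $1/j$ of $Q_j$ and whose mean passage time is within $1/j$ of $\tau(Q_j)$. These mean passage times tend to $\tau(Q)$. Hence, $\tau(Q_j)\to\tau(Q)$.
\end{Proof}

We can now determine the version age.

\begin{theorem}\label{thm:age}
Fix a finite list of finite strongly connected factors, each with at least two nodes and with arbitrary rates. As $d\to\infty$, uniformly over the choice of $G_1,\dots,G_d$ and over the nodes $y$,
\begin{align}
v_y=\frac{\lambda_e}{\lambda}\big(\tau(\bar Q_y)+o(1)\big)\,d,
\end{align}
and $\tau(\bar Q_y)$ is bounded away from zero. In particular, for a single factor with $m$ nodes and uniform distribution $u$,
\begin{align}
\frac1n\sum_yv_y=\frac{\lambda_e}{\lambda}\Big(\frac{\tau(u\times u)}{\log m}+o(1)\Big)\log n. \label{eq:avg}
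\end{align}
\end{theorem}

\begin{Proof}
By compactness of $\cQ$, continuity of $\tau$ and \eqref{eq:age}, it suffices to show that $\E[\Delta_y]\to\tau(Q)$ along any sequence with $\bar Q_y\to Q$. A source transmission goes to a uniform node $x$, whose coordinates are independent. By Hoeffding's inequality, the probability that $Q_{xy}$ lies outside a given neighborhood of $Q$ is exponentially small in $d$.

Let $t<\tau(Q)$. The source transmits $dt$ times on average in an interval of length $t$, so
\begin{align}
\PP(\Delta_y\le t)\le dt\,\E_x[p_t(x,y)].
\end{align}
The function $\varphi(t,\cdot)$ is below a negative constant near $Q$. By Lemma~\ref{lem:upper}, the right side tends to zero.

Let $t>\tau(Q)$ and $s>0$, and let the present time be $0$. With probability $1-e^{-sd}$, the source transmits during $[-t-s,-t]$. By Theorem~\ref{thm:fpp}, the receiver of its first such transmission has an open path to $y$ during $[-t,0]$ with probability tending to one. Thus, $\Delta_y\to\tau(Q)$ in probability.

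By \eqref{eq:t0}, each window of length $t_0+1$ contains, with probability at least $c_1/2$, a source transmission followed by an open path to $y$. Disjoint windows are independent. So $\Delta_y$ has a geometric tail uniformly in $d$, and its mean converges.

At least half of the mass of $\bar Q_y$ is on pairs with $a\ne b$. Taking $K=M_t$ with a small fixed $t$ in \eqref{eq:phi} shows that $\tau(\bar Q_y)$ is bounded away from zero. Finally, with a single factor and a uniform $y$, we have $\bar Q_y\to u\times u$ in probability and $n=m^d$. This gives \eqref{eq:avg}.
\end{Proof}

\subsection{Version Age of Conjoined Stars}\label{sec:stars}

To evaluate $\tau$, we use one tool from each form. The first gives lower bounds on $\tau$. Matrix inequalities are entrywise, and $K\circ\log K$ is the matrix with entries $K(a,b)\log K(a,b)$.

\begin{lemma}\label{lem:cert}
Let $\zeta\in\{0,1\}$, let $t>0$, and let $\kappa\ge0$ be continuous on $[0,s_1]$. Let $K_s$, $0\le s\le s_1$, be continuously differentiable, positive on admissible pairs and zero elsewhere. Suppose that $K_0\ge M_t$ and
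\begin{align}
\frac{d}{ds}K_s\ge K_sW+\zeta WK_s-\kappa(s)\,K_s\circ\log K_s. \label{eq:super}
\end{align}
Then $\varphi(t+(1+\zeta)s_1,Q)\le\sum_{a,b}Q(a,b)\log K_{s_1}(a,b)$.
\end{lemma}

\begin{Proof}
For small $h>0$, let $F_s(K)=(M_{\zeta h}KM_h)^{\circ(1-h\kappa(s))}$. This map is monotone, sends $\cK_r$ into $\cK_{r+(1+\zeta)h}$, and satisfies $F_s(cK)\le cF_s(K)$ for $c\ge1$. Expanding to first order and using \eqref{eq:super}, we get $F_s(K_s)\le(1+o(h))K_{s+h}$ uniformly in $s$. Starting from $M_t$ and applying these maps $s_1/h$ times gives a member of $\cK_{t+(1+\zeta)s_1}$ that is at most $(1+o(1))K_{s_1}$ as $h\to0$.
\end{Proof}

The second tool gives upper bounds. Let $\rho$ and $\nu$ be distributions on $V$ that agree on the total mass of each factor. We write $\rho\times\nu$ for the law of a pair obtained by choosing a factor with these masses, and then drawing independently from $\rho$ and $\nu$ conditioned on that factor.

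\begin{lemma}\label{lem:drift}
Consider a Markov chain on $V$ during $[0,t_1]$, with marginals $\rho_s$ and continuous jump rates $q_s(a,b)$ that vanish where $w(a,b)=0$. Suppose that, for all $s$,
\begin{align}
\cE(s):=\sum_{a\ne b}\rho_s(a)q_s(a,b)\Big(1+\log\frac{w(a,b)}{q_s(a,b)}\Big)\ge0,
\end{align}
where terms with $q_s(a,b)=0$ are zero. Then $\tau(\rho_0\times\nu)\le t_1+\tau(\rho_{t_1}\times\nu)$.
\end{lemma}

\begin{Proof}
Take $t_2>\tau(\rho_{t_1}\times\nu)$ with $t_2/t_1$ rational, and let $\delta\to0$ through common divisors of $t_1$ and $t_2$. Put $k_1=t_1/\delta$ and $k=(t_1+t_2)/\delta$. Let $Y_0,\dots,Y_{k_1}$ be the chain sampled at the multiples of $\delta$. Continue from $Y_{k_1}$ with a maximizer $P'$ for $\Phi_{k-k_1}(t_2,\rho_{t_1}\times\nu)$, conditioned on its start. By Lemma~\ref{lem:dual}, $S_{P'}\ge0$.

Given the factor, $Y_k$ is independent of $Y_0,\dots,Y_{k_1}$. In particular, $(Y_0,Y_k)\sim\rho_0\times\nu$. Split any $A$ into its slabs $A_1$ before time $t_1$ and $A_2$ after it. The chain rule, with extra conditioning on $Y_{k_1}$ in the second term, gives
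\begin{align}
H(Y_{\partial A}\mid Y_0,Y_k)\ge H(Y_{\partial A_1}\mid Y_0)+H(Y_{\partial A_2}\mid Y_{k_1},Y_k).
\end{align}
By the Markov property, the law $P$ of the whole sequence therefore satisfies
\begin{align}
S_P(A)\ge\sum_{j\in A_1}\big(H(Y_j\mid Y_{j-1})+g_j\big)+S_{P'}(A_2). \label{eq:split}
\end{align}
Let $R$ be the transition matrix of slab $j$, and $s=(j-1)\delta$. The $j$th term of the sum is
\begin{align}
\sum_{a,b}\rho_s(a)R(a,b)\log\frac{M_\delta(a,b)}{R(a,b)}=\delta\,\cE(s)+o(\delta),
\end{align}
uniformly in $j$. Indeed, the links give the logarithmic part of $\delta\cE(s)$, the diagonal gives the rest, and all other pairs give $O(\delta^2\log\frac1\delta)$. So the right side of \eqref{eq:split} is at least $-o(1)$. By Theorem~\ref{thm:exp}, $\varphi(t_1+t_2,\rho_0\times\nu)=0$.
\end{Proof}

By reversal, a chain that satisfies the same hypothesis for $W^{\mathsf T}$ gives $\tau(\nu\times\rho_0)\le t_1+\tau(\nu\times\rho_{t_1})$.

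A star has one hub and $L=m-1$ leaves. In a \emph{push star}, each node sends to a uniform neighbor at unit rate. Thus $w(\text{leaf},\text{hub})=1$ and $w(\text{hub},\text{leaf})=1/L$. In a \emph{pull star}, each node requests the version of a uniform neighbor at unit rate, as in \cite{pushpull}, so the rate matrix is the transpose. We conjoin only push stars, only pull stars, or $d/2$ of each. Let $c_{\rm push}(m)$, $c_{\rm pull}(m)$ and $c_{\rm mix}(m)$ be the limits, as $d\to\infty$, of the average version age divided by $\frac{\lambda_e}{\lambda}\log n$. By Theorem~\ref{thm:age}, each limit exists and equals $\tau(u\times u)/\log m$, with $u$ uniform on the corresponding $V$.

\begin{theorem}\label{thm:star}
As $m\to\infty$,
\begin{align}
c_{\rm push}(m)=c_{\rm pull}(m)\to\frac12+\frac\pi4,\qquad c_{\rm mix}(m)\to\frac{\pi-1}2.
\end{align}
\end{theorem}

\begin{Proof}
Reversal gives $c_{\rm push}=c_{\rm pull}$. Let $\zeta=0$ for push stars alone, and $\zeta=1$ for the mixture. Put
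\begin{align}
\ell=\log L,\qquad\sigma(f)=\sqrt{f(1-f)},\qquad I_\zeta=\int_0^{1/2}\frac{df}{\zeta+2\sigma(f)}.
\end{align}
The substitution $f=\sin^2(\vartheta/2)$ gives $I_0=\frac\pi4$ and $I_1=\frac\pi4-\frac12$. So we have to show that
\begin{align}
\tau(u\times u)=\Big(\frac12+(1+\zeta)I_\zeta+o(1)\Big)\ell. \label{eq:goal}
\end{align}
In this proof, $o(1)$ refers to $L\to\infty$.

\emph{Lower bound.} Fix $\epsilon\in(0,\frac12)$. Let $\xi(s)$ increase from $\xi(0)=\frac12$ to $\xi(s_1)=1-\epsilon$ according to
\begin{align}
\ell\,\xi'=\zeta+2\sigma(\xi)+2L^{-1/2}. \label{eq:xi}
\end{align}
Put $r=\sqrt{\xi/(1-\xi)}\ge1$ and $\kappa=(r-1/r)/\ell$. On the push star, define
\begin{align}
K_s(a,b)=\mathbf 1\{a=b\}+B(b),\qquad B(\text{hub})=L^\xi,\qquad B(\text{leaf})=rL^{\xi-1}.
\end{align}
If $\zeta=1$, use the transposed matrix on the pull star. Condition \eqref{eq:super} for that block is then the transpose of the condition for the push block, so we check only the latter.

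For $j\ge1$, the entries of $W^j$ are at most $1$ in the hub column and at most $1/L$ in the leaf columns. Hence, $M_{\ell/2}\le K_0$. Also, the rows of $W$ sum to one, and $(1+B)\log(1+B)\ge B\log B$ for $B>0$. After division by $B(b)$, condition \eqref{eq:super} therefore follows from
\begin{align}
\ell\xi'&\ge\zeta+r+2L^{-\xi}-(r-1/r)\,\xi&&(b\text{ the hub}),\\
\ell\xi'+r'/r&\ge\zeta+1/r+2L^{-\xi}/r+(r-1/r)(1-\xi)-\kappa\log r&&(b\text{ a leaf}).
\end{align}
Both hold by \eqref{eq:xi}, since $r(1-\xi)+\xi/r=2\sigma(\xi)$, $r\ge1$ and $r'\ge0$.

Under $u\times u$, pairs of total mass at least $1-2/m$ have $\log K_{s_1}=\log r-\epsilon\ell$, which tends to $-\infty$. For large $L$, the other pairs have $\log K_{s_1}\le\log m$. So the mean of $\log K_{s_1}$ is negative for large $L$, and Lemma~\ref{lem:cert} gives
\begin{align}
\tau(u\times u)\ge\frac\ell2+(1+\zeta)\,\ell\int_{1/2}^{1-\epsilon}\frac{d\xi}{\zeta+2\sigma(\xi)+2L^{-1/2}}.
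\end{align}
Letting $L\to\infty$ and then $\epsilon\to0$ gives the lower bound in \eqref{eq:goal}.

\emph{Upper bound, middle of the journey.} On the push star, consider the chain $Y(\cdot)$ with jump rates $w$. Let $h_2$ be the binary entropy, and put $\psi_r=(1-e^{-2r})/2$. Started at the hub, the chain has entropy
\begin{align}
H_0(r)=h_2(\psi_r)+\psi_r\ell
\end{align}
at time $r$. Started at a leaf, it is at the hub at time $r$ with probability $\psi_r$. With probability $(1-e^{-r})^2/2$, it has jumped and is at a leaf, which is then uniform. So its entropy is at least
\begin{align}
H_1(r)=h_2(\psi_r)+\tfrac12(1-e^{-r})^2\ell\le H_0(r).
\end{align}
Uniformly for $r\ge\sqrt\ell$, both functions equal $\ell/2+\log2+o(1)$, and $H_0'(r)=o(1)$. Hence, there is a time $t_*=\ell/2+\log2+o(1)$ with $H_0(t_*)=t_*$.

Start the chain at the hub. We claim that, for large $L$,
\begin{align}
H\big(Y(s+r)\mid Y(s)\big)\ge r\qquad\text{whenever }0\le s<s+r\le t_*. \label{eq:gap}
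\end{align}
If $r\le t_*-1$, then $H_1(r)\ge r$. Indeed, $h_2(\psi_r)\ge r$ for $r$ below a small constant, $H_1(r)$ is of order $\ell$ from that constant up to $\sqrt\ell$, and $H_1(r)=t_*+o(1)$ beyond $\sqrt\ell$. If $r>t_*-1$, we use that $Y(s)$ is a leaf with probability $\psi_s\le s\le t_*-r$. The left side of \eqref{eq:gap} is then at least
\begin{align}
H_0(r)-(t_*-r)\big(H_0(r)-H_1(r)\big)\ge t_*-o(1)(t_*-r)\ge r.
\end{align}
This proves the claim.

Sample the chain at the ends of $k$ equal slabs of $[0,t_*]$. Its transition matrix is $e^{-\delta}M_\delta$, so $H(Y_j\mid Y_{j-1})+g_j=\delta$. By the chain rule and \eqref{eq:gap},
\begin{align}
S_P(A)=\delta|A|+\sum_{[s,s']}H\big(Y(s')\mid Y(s)\big)-H_0(t_*)\ge0,
\end{align}
where the sum is over the maximal runs of slabs outside $A$. Let $\rho$ be the law of $Y(t_*)$. It has hub mass $f_*=\frac12+o(1)$ and is uniform on the leaves. By Theorems~\ref{thm:exp} and~\ref{thm:fpp}, the limiting passage time from the all-hub node to a node of type $\rho$ is at most $t_*$.

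From a node of type $\rho$, the unit-rate links from leaves to hubs form an oriented hypercube that ends at the all-hub node. The passage time across such a hypercube tends to $1$ in probability as its dimension grows \cite{fp}. Going through the all-hub node gives
\begin{align}
\tau(\rho\times\rho)\le1+t_*=\big(\tfrac12+o(1)\big)\ell. \label{eq:middle}
\end{align}
By reversal, \eqref{eq:middle} also holds for the pull star. By \eqref{eq:max}, it holds for the mixture, with half of the mass on each star.

\emph{Upper bound, the two ends.} It remains to move from $u$ to $\rho$ with Lemma~\ref{lem:drift}. We treat all leaves alike, and write $f$ for the hub mass. The \emph{flux} in a direction is the sum of $\rho_s(a)q_s(a,b)$ over the links in that direction.

On the push star, let the leaves jump to the hub at rate $1$, with no other jumps. Then $\cE=1-f\ge0$, and $u$ becomes $\rho$ within time $1$. After that, a flux $\sigma(f_*)$ in each direction keeps the law at $\rho$, and gives $\cE=2\sigma(f_*)=1-o(1)$.

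On the pull star, use the flux $\sigma=\sigma(f)$ out of the hub and the flux $\sigma+f'$ into it, where $0\le f'\le\frac12$ is the rate of increase of $f$. For $f\le\frac23$,
\begin{align}
\cE&=(\sigma+f')\Big(1+\log\frac{1-f}{L(\sigma+f')}\Big)+\sigma\Big(1+\log\frac{Lf}\sigma\Big)\\
&=2\sigma+\Big[f'-\sigma\log\Big(1+\frac{f'}\sigma\Big)\Big]-f'\Big(\ell+\log\frac{\sigma+f'}{1-f}\Big)\ge2\sigma-(\ell+2)f'.
\end{align}
We choose
\begin{align}
f'=\frac{2\sigma(f)+2\zeta\sigma(f_*)}{\ell+2}.
\end{align}
Then $f$ rises from $1/m$ to $f_*$ in time $(I_\zeta+o(1))\ell$, with $\cE\ge-2\zeta\sigma(f_*)$.

If $\zeta=0$, apply Lemma~\ref{lem:drift} to the first marginal with the push chain, and its reversed version to the second marginal with the pull chain. This costs $(I_0+o(1))\ell$ in total.

If $\zeta=1$, first move the push star to $\rho$ while the pull star makes no jumps. Then move the pull star while the push star is kept at $\rho$. The total $\cE$ is the average over the two stars, so it is nonnegative. This takes time $(I_1+o(1))\ell$. Transposing $W$ only exchanges the two stars, so the same bound applies to the second marginal.

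In both cases, adding \eqref{eq:middle} gives the upper bound in \eqref{eq:goal}.
\end{Proof}

\section{Discussion}

\begin{remark}
Inequality \eqref{eq:max} is a general rule for conjoining. Take many factors of each of two kinds. Crossing the factors of one kind and then those of the other would take the sum of the two limiting passage times. The rule says that the larger of the two is always enough. Theorem~\ref{thm:star} shows that the result can even be below the smaller one. The reason is visible in \eqref{eq:phi}: the same sequence of products and powers has to be applied to both blocks of $W$, and the best sequence for one block need not suit the other. A push star is slow at the end of the journey, and a pull star is slow at its beginning.
\end{remark}

\begin{remark}\label{rem:count}
Taking $K=M_t$ in \eqref{eq:phi} gives the path-counting bound $\tau\ge t^*$. By \cite[Cor.~1.6]{martinsson}, this bound is sharp for Cayley graphs of abelian groups with equal link rates. Applying that result to the $m$th power of a ring with $m$ nodes, we find that the constant $\tau(u\times u)$ of the wrap-around grid with side $m$ and growing dimension solves
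\begin{align}
\prod_{b=0}^{m-1}M_\tau(0,b)=1. \label{eq:ring}
\end{align}
For stars, $M_t(a,b)=(\cosh t-1)/L$ for distinct leaves, so $t^*=(1+o(1))\log m$. Path counting thus predicts the constant $1$ in all three cases of Theorem~\ref{thm:star}. It misses both the loss of the pure networks and the gain from mixing them.
\end{remark}

\begin{remark}
The age of the fully-connected network is asymptotic to $\frac{\lambda_e}{\lambda}\log n$ \cite{yates}. By Theorem~\ref{thm:age}, repeated conjoining of any fixed strongly connected factor reaches this order. If the rows of $W$ sum to one, it never reaches this constant. Indeed, Jensen's inequality bounds the mean of $\log M_t$ under $u\times u$ by $t-\log m$. The inequality is strict, because an invertible matrix of size at least two cannot have all entries equal. Hence, $\tau(u\times u)>\log m$.
\end{remark}

\begin{remark}
All our limits keep the factors fixed while $d\to\infty$, and we give no rate of convergence in $d$. The results do not cover a fixed number of growing factors, which is the regime of \cite{grid} and of the lattice bounds in \cite{mm}. They also do not cover infinite base graphs or non-exponential weights, both of which \cite{martinsson} allows.
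\end{remark}

\section{Numerical Results}

Table~\ref{tab} lists the limiting ratio of the average version age to that of the fully-connected network. The entries are evaluations of the formulas, not simulations. The first two come from path counting, as in Remark~\ref{rem:count}. For the two-node factor, the equation is $\sinh2\tau=2$. For the three-node ring, \eqref{eq:ring} becomes $2z^3-30z^2+1=0$ with $z=e^{-3\tau/2}$. The last three come from Theorem~\ref{thm:star}. For large stars, mixing the two kinds removes about three quarters of the excess age over the fully-connected network.

\begin{table}[h]
\centering
\caption{Average version age relative to the fully-connected network as $d\to\infty$.}
\label{tab}
\begin{tabular}{lcc}
\hline
Factors & Path-counting bound & Exact limit\\
\hline
Two nodes (hypercube) & $1.041$ & $1.041$\\
Three-node ring & $1.028$ & $1.028$\\
Push stars, $m\to\infty$ & $1$ & $1.285$\\
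Pull stars, $m\to\infty$ & $1$ & $1.285$\\
Half push and half pull stars, $m\to\infty$ & $1$ & $1.071$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

We determined the leading term of the version age at every node of a network that conjoins a growing number of fixed, finite, strongly connected factors. The expected number of paths, the union bound over an intermediate node, and the bound of one on a probability together give the exact exponent of the delivery probability. The time at which this exponent reaches zero is the limiting passage time, and it gives the age. For large stars, the resulting constants differ from the path-counting prediction, and conjoining two kinds of networks is strictly better than conjoining either kind with itself.

\end{document}
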